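# Almost-Linear Algorithms for the Spectrum and Arboricity of Kernel Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest published algorithms for high-dimensional kernel matrices access the matrix through kernel density estimation. For the Gaussian kernel this costs $n^{1.173+o(1)}$ time even for the top eigenvalue, and several other tasks pay powers of $1/\tau$, where $\tau$ is the smallest entry.

We avoid both costs for two estimation problems. Given arbitrary points in $\mathbb R^d$, we estimate the **entire spectrum** of the kernel matrix and the **arboricity** (maximum subgraph density) of the kernel graph in time $d\,n^{1+o(1)}$. The spectral estimate has error $o(\lambda_1)$ in the value of each eigenvalue and relative error $o(1)$ in its index. The results cover the Gaussian, Laplacian, exponential, Matérn and rational quadratic kernels. On every input, the running time is within a factor $d\,n^{o(1)}$ of the number of points that any algorithm must read.

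The algorithms never construct a sparsifier. They separate the graph into scales and evaluate each scale only near a sample of vertices.

## 1 Introduction

Let $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ be a positive semidefinite (PSD) kernel with $k(x,x)=1$. A dataset $X$ of $n$ points defines the matrix $K_{xy}=k(x,y)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. It also defines a complete weighted graph, whose arboricity is
$$\alpha=\max_{\emptyset\ne S\subseteq X}\ \frac1{|S|}\sum_{\{x,y\}\subseteq S,\ x\neq y}k(x,y).$$

Bakshi, Indyk, Kacham, Silwal and Zhou [BIK+23] showed that a kernel density estimation (KDE) data structure simulates the queries used by sublinear graph algorithms. They obtained subquadratic algorithms for many problems, assuming that all entries of $K$ are at least $\tau$.

Two costs remain in this approach. One is the dependence on $\tau$, which can be exponentially small. The other is KDE itself: estimating all $n$ degrees of a Gaussian kernel graph takes time $n^{1.173+o(1)}$ [CKNS20]. We show that neither cost is needed to learn the spectrum or the density of the graph.

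### 1.1 Our Results

The results hold for the Laplacian kernel $e^{-\|x-y\|_1}$ and for every mixture of Gaussian kernels whose bandwidth can be sampled. This includes the Gaussian, exponential, Matérn and rational quadratic kernels. Below, $\varepsilon\ge(\log n)^{-c_0}$ for an absolute constant $c_0>0$, so any fixed $\varepsilon$ is allowed.

**Theorem 1.1** (Informal; see Theorem 5.1). *In time $d\cdot(n/\lambda_1)\cdot n^{o(1)}$ one can compute a step function $i\mapsto\hat\lambda_i$ such that, with probability $0.99$, for all $i$ simultaneously,*
$$\lambda_i-\varepsilon\lambda_1\ \le\ \hat\lambda_i\ \le\ \lambda_{\lceil(1-\varepsilon)i\rceil}+\varepsilon\lambda_1 .$$

For $i<1/\varepsilon$ there is no error in the index, so the leading eigenvalues and their gaps are found to within $O(\varepsilon\lambda_1)$. If the spectrum has a gap wider than $2\varepsilon\lambda_1$, the number of eigenvalues above it is found to relative error $O(\varepsilon)$, whether that number is $2$ or $\sqrt n$.

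**Theorem 1.2** (Informal; see Theorem 6.1). *In time $d\cdot\frac{n}{1+\alpha}\cdot n^{o(1)}$ one can compute $\hat\alpha$ such that $|\hat\alpha-\alpha|\le\varepsilon(1+\alpha)$ with probability $0.99$.*

Proposition 7.1 shows that both bounds are optimal on every input, up to the factor $d\,n^{o(1)}$. If all entries are at least $\tau$, both become $d\,n^{o(1)}/\tau$, and the exponent of $\tau$ is optimal.

**Table 1.** Gaussian kernel, constant $\varepsilon$. Factors of $d$ and $n^{o(1)}$ are omitted.

| Problem | Prior work | This paper | Points that must be read |
|---|---|---|---|
| Top eigenvalue | $n^{1.173}$ [BIMW21, SSX25]; $\tau^{-2.346}$ [BIK+23] | $n/\lambda_1$ | $\Omega(n/\lambda_1)$ |
| All eigenvalues | error $\varepsilon n$ or $\varepsilon\lVert K\rVert_F$ [BDD+24, SW25] | $n/\lambda_1$, error as in Theorem 1.1 | $\Omega(n/\lambda_1)$ |
| Arboricity | $n/\tau$ KDE queries and $n^2/\tau$ time [BIK+23] | $n/(1+\alpha)$ | $\Omega(n/(1+\alpha))$ |

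The results have three limitations. They return numbers, not eigenvectors, vertex sets or sparsifiers. They do not reach inverse-polynomial accuracy. Finally, the $n^{o(1)}$ factor is far too large for practical use.

## 2 Technical Overview

**Scales.** After subsampling, we may assume that $\lambda_1$ is polylogarithmic. Hashing writes $K$, up to small error, as a sum of $m$ nonnegative PSD matrices $K_\ell=\Psi_\ell^T\Psi_\ell$. The rows of $\Psi_\ell$ are hash buckets of size up to about $s=n^{\ell/m}$. Computing one column of $\Psi_\ell$ costs about $s$, so we can afford only $n/s$ columns.

**Interaction between scales.** Roughly $n/s$ columns determine the spectrum of $K_\ell$, but they do not determine how $K_\ell$ interacts with the finer scales. Exploring the finer scales outward from the sample captures this interaction. We can afford only $o(\log n)$ steps of exploration, however, while power iteration and density peeling need $\Omega(\log n)$ steps.

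**Spectrum.** Let $A=K_1+\dots+K_{\ell-1}$. Adding $K_\ell$ pushes some eigenvalues across a threshold $\theta$. Their number equals the number of eigenvalues above $1$ of the Schur complement $\Psi_\ell(\theta-A)^{-1}\Psi_\ell^T$. For most $\theta$, a polynomial of very low degree can replace the inverse. The long iteration then runs on an explicit approximation of the Schur complement.

**Sampling products.** We must therefore approximate $\Psi_\ell A^j\Psi_\ell^T$ in operator norm. Sampling from either end can fail because degrees vary widely. We split every factor into nearly regular pieces. In each product of pieces we locate the narrowest factor and sample toward it from both ends.

**Arboricity.** We alternate two short local procedures. The first shrinks a candidate set while preserving any dense subgraph. We record its result on $n/s$ sampled vertices and discard the rest. The second regrows the set from this record. Regrowth succeeds if scale $\ell$ noticeably increases the maximum density, which holds for some useful $\ell$.

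## 3 Further Related Works

**Remark 3.1 (Eigenvalues).** The algorithms of [BIMW21, SSX25] run a noisy power method whose analysis uses the nonnegativity of the top eigenvector. Unlike ours, they return that vector and depend polynomially on $1/\varepsilon$. They do not estimate $\lambda_2$. The errors $\varepsilon n$ and $\varepsilon\|K\|_F$ of [BDD+24, SW25] can exceed $\lambda_1$ by a polynomial factor. The spectrum algorithm of [CKSV18, BIK+23] concerns the normalized Laplacian in earth mover distance, which is insensitive to any $o(n)$ eigenvalues.

**Remark 3.2 (Arboricity).** The algorithm of [BIK+23] adapts the edge sampling of [MTVV15] and begins by estimating all degrees. Some additive error is necessary in Theorem 1.2. A purely relative estimate of $\alpha$ for a narrow Gaussian kernel solves the closest pair problem in Hamming space. That problem needs almost quadratic time under the strong exponential time hypothesis [KM19].

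**Remark 3.3 (Techniques).** Hashing for kernels goes back to [RR07, AI06, CS17]. It was combined with matrix concentration in [KNR+20] and with geometric subsampling in [CKNS20]. Our Gaussian features use Poisson-process sampling as in [LE18]. The counting identity is the Birman–Schwinger principle, in the matrix form of [Hay68]. Counting eigenvalues with polynomial filters is standard; see [MNS+18]. Sparsification of matrix polynomials of explicit graphs appears in [CCL+15]. Our shrinking step resembles the load balancing of [BGM14, AZM18], and we simulate local procedures as in [PR07].

### 3.1 Preliminaries

We use the real RAM with sampling from standard distributions, and assume that $n$ is large. Repeated points count as distinct vertices. Fix
$$L=\ln n,\qquad \beta=\lceil e^{L^{0.9}}\rceil,\qquad m=\lceil L^{0.001}\rceil,\qquad \delta=1/m,\qquad \gamma=\delta^2 .$$
A *unit* of time is $d\beta^{O(1)}$. "Whp" means with probability $1-n^{-\omega(1)}$. Running times are bounded in expectation, and Markov's inequality gives the stated success probabilities.

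For a symmetric nonnegative matrix $G$, write
$$G(S,T)=\mathbf 1_S^TG\mathbf 1_T,\qquad \rho_G(U)=\max_{\emptyset\neq S\subseteq U}G(S,S)/|S|.$$
Let $\rho(G)$ be the maximum over all nonempty vertex sets, so that $\rho(K)=1+2\alpha$. The principal submatrix on $V\subseteq X$ is $K_V$, and eigenvalue lists are padded with zeros.

## 4 Algorithmic Building Blocks

### 4.1 Sparse Features

**Definition 4.1.** A kernel has *sparse features* if every set of at most $n$ points admits a random map $\psi$ into nonnegative vectors with these properties.

1. Each $\psi(x)$ has at most $\beta$ nonzero coordinates, all in $[1/\beta,1]$.
2. $(1-\delta)k(x,y)-n^{-2}\le\mathbb E\langle\psi(x),\psi(y)\rangle\le k(x,y)$.
3. Whp, a copy of $\psi$ can be evaluated on demand in one unit per point.

**Lemma 4.2.** *The Laplacian kernel and all sampleable mixtures of Gaussian kernels have sparse features.*

*Proof.* For the Laplacian kernel, random binning [RR07] gives a random grid in which $x$ and $y$ share a cell with probability $k(x,y)$. Let $\psi(x)$ be the indicator of its cell. For a mixture, first sample the bandwidth and rescale. It remains to treat $e^{-\Delta^2}$, where $\Delta=\|x-y\|_2$.

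*Construction.* Partition space using $\lceil L^2\rceil$ Gaussian projections, each cut into randomly shifted intervals of length $L^4$. A pair with $\Delta^2\le2L$ is separated with probability at most $1/L$. Whp, every pair with $\Delta\ge L^5$ is separated. Each cell is the root of a tree of depth $J$.

Put $\Gamma_j=(1+L^{-1/4})^{j-J}$ for $1\le j\le J$, where $J=O(L^{1/4}\ln L)$ is chosen so that $\Gamma_1\le L^{-10}$. Put $\Gamma_0=0$, $a_j=\Gamma_j-\Gamma_{j-1}$ and $W=L^{0.63}$.

The children of each node at depth $j-1$ are the atoms $(u,t)$ of an independent Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $e^t\,du\,dt$. Let $\varphi_x$ be the density of $N(x,I/(8a_j))$. A point $x$ at the node enters every child satisfying
$$0\le t-\ln\varphi_x(u)\le W,$$
and receives the factor $\sqrt{\varphi_x(u)e^{-t}/W}$. The coordinates of $\psi(x)$ are the leaves that it reaches. The value at a leaf is the product of the factors along the path.

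*Sparsity.* The number of children entered at a node is Poisson with mean $e^W-1$. If it ever exceeds $2e^W$, set $\psi(x)=0$. By Cauchy–Schwarz, this changes expected inner products by $n^{-\omega(1)}$. Property 1 follows from $WJ=L^{0.88+o(1)}$.

*Expectation.* Suppose that $x$ and $y$ are at the same node. The expected sum, over its children, of the product of their factors is
$$\int\sqrt{\varphi_x\varphi_y}\,\Big(1-\frac{|\ln(\varphi_x/\varphi_y)|}{W}\Big)_+du .$$
Here $\sqrt{\varphi_x\varphi_y}=e^{-a_j\Delta^2}\varphi_{(x+y)/2}$. Under the density $\varphi_{(x+y)/2}$, the logarithm has law $N(0,8a_j\Delta^2)$. The integral therefore lies between $e^{-a_j\Delta^2}(1-\sqrt{8a_j}\,\Delta/W)$ and $e^{-a_j\Delta^2}$.

Now multiply over $j$, using $\sum a_j=1$. For $\Delta^2\le2L$, the relative loss is at most $1/L+4\sqrt{JL}/W\le\delta$. For larger $\Delta$, the lower bound in property 2 is vacuous.

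*Evaluation.* Two points share a node at depth $j-1$ with probability at most $\beta^2e^{-\Gamma_{j-1}\Delta^2}$. Hence whp all pairs that do so satisfy $a_j\Delta^2\le L^{0.76}$. For $j=1$, this follows from the initial partition.

When the first point $y$ reaches a node, generate all atoms with $t-\ln\varphi_y(u)\le W+L^{0.89}$. There are $\exp(W+L^{0.89})$ of them in expectation. An atom needed by another point $x$ has $u\sim\varphi_x$. For that atom, $\ln(\varphi_x/\varphi_y)$ has law $N(v/2,v)$ with $v\le8L^{0.76}$. It exceeds $L^{0.89}$ with probability $\exp(-\Omega(L^{1.02}))$. Thus whp no needed atom is missed. ∎

### 4.2 Subsampling

Let $Q$ denote either $\lambda_1$ or $\rho$. A *core routine* receives a set $V$ of $N\le n$ points and a number $\Lambda\in[1,4L^4]$ with $Q(K_V)\le\Lambda$. Whp, it estimates $Q(K_V)$ to within $O(\delta\Lambda)$.

**Lemma 4.3.** *Using $O(L)$ calls to a core routine, on sets of expected size $O(nL^4/Q(K))$, we can whp find $p,V,\Lambda$ with $Q(K_V)\le\Lambda=O(pQ(K))$ and*
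$$|\rho(K_V)-p\rho(K)|=O(\delta\Lambda),\quad\text{respectively}\quad \max_i|\lambda_i(K_V)-p\lambda_i(K)|=O(\delta\Lambda).$$

*Proof.* Let $V$ contain each point independently with probability $p$. We claim that the error above is whp at most $\delta pQ(K)+L^3$. Write $K_{xy}=\langle\phi_x,\phi_y\rangle$ with unit vectors $\phi_x$.

For eigenvalues, apply Theorem 8.1 to $\sum_{x\in V}\phi_x\phi_x^T$, with variance at most $p\lambda_1$, and use Weyl's inequality.

For density, linear programming duality [Cha00] gives a nonnegative matrix $B$ with $B+B^T=2K$ and row sums at most $\rho(K)$. Chernoff bounds on the row sums of $B_V$ give the upper bound.

For the lower bound, assume $p\rho(K)\ge L^3$. Let $S$ be a densest set, and let $e$ be the unit vector along $\sum_S\phi_x$. Then
$$K(S\cap V,S\cap V)\ge\Big(\sum_{x\in S\cap V}\langle\phi_x,e\rangle\Big)^2.$$
The inner sum has terms in $[0,1]$ and mean $p\sqrt{\rho(K)|S|}\ge L^3$. Both it and $|S\cap V|$ are whp within a factor $1\pm\delta/4$ of their means. This proves the claim.

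Start with $p=2^{-\lceil\log_2n\rceil}$ and $\Lambda=4L^4$. While the estimate is below $\Lambda/4$, double $p$ and resample; if already $p=1$, halve $\Lambda$ instead. An estimate below $\Lambda/4$ implies $pQ(K)\le\Lambda/3$, so the promise is maintained. At termination, $pQ(K)\ge\Lambda/6$. ∎

Either promise implies $\|K_V\|=O(L\Lambda)\le\beta$. To see this for $Q=\rho$, round the nonnegative unit top eigenvector up to powers of two, rounding entries below $1/N$ up to $1/N$. The result is a sum of $O(L)$ multiples $w_j$ of indicator vectors, with $\sum\|w_j\|^2\le5$. Each satisfies $\|K_V^{1/2}w_j\|\le\sqrt\Lambda\,\|w_j\|$. Now apply the triangle inequality and Cauchy–Schwarz.

### 4.3 Regular Pieces

Fix $V$ with $\|K_V\|\le\beta$. Put $b=\lceil N^{1/m}\rceil$ and $H_\ell=\beta^6b^\ell$.

**Lemma 4.4.** *There are implicitly represented nonnegative matrices $\Psi_1,\dots,\Psi_m$ with columns indexed by $V$, and a quantity $\mathcal S$ with $\mathbb E\mathcal S\le\beta^{O(1)}bN$. They are prepared in $\mathcal S$ units, and whp have the following properties.*

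1. *Put $K_\ell=\Psi_\ell^T\Psi_\ell$ and $\tilde K=\sum_\ell K_\ell$. Then $\|\tilde K-K'\|\le\delta$, where $K'_{xy}=\mathbb E\langle\psi(x),\psi(y)\rangle$.*
2. *Each $\Psi_\ell$ is a sum of $O(L)$ nonnegative* pieces. *A piece has parameters $r,c\ge1$ with $rc=2\beta^4H_\ell$. It has at most $r$ nonzeros per row and $c$ per column, each at most $H_\ell^{-1/2}$.*
3. *A column of a piece can be computed in $H_\ell$ units.*
4. *For $p\le\beta^6/r$, the nonzero columns of a piece can be sampled independently at rate $p$, and computed, in $\mathcal S$ units. The expected sample size is at most $\beta^{O(1)}\mathcal S/H_\ell$.*

*Proof.* **Levels.** Give each point an independent uniform priority in $[0,1]$. For $0\le\ell<m$, let $R_\ell$ contain the points of priority at most $b^{-\ell}$. Let $R_m=\emptyset$.

A *bucket* is a coordinate of a copy of $\psi$, identified with the points on which it is nonzero. It has *level* $\ell$ if it meets $R_{\ell-1}$ and misses $R_\ell$. Every nonempty bucket has exactly one level.

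For each $\ell$, draw $H=H_\ell$ copies of $\psi$. The rows of $\Psi_\ell$ are their level-$\ell$ buckets, with values divided by $\sqrt H$. Evaluating these copies on $R_{\ell-1}$ lists all rows. Evaluating them on any one point then gives its column.

Define
$$\mathcal S=N+\sum_\ell\big(\operatorname{nnz}(\Psi_\ell)+H_\ell(1+|R_{\ell-1}|)\big).$$
In one copy, $x$ and $y$ share at most $\beta^2K_{xy}$ buckets in expectation. Hence
$$\mathbb E\operatorname{nnz}(\Psi_\ell)\le Hb^{1-\ell}\beta^2K(V,V)\le\beta^9bN.$$
Also $b^m\le2^mN$. The bound on $\mathbb E\mathcal S$ follows.

**Approximation.** Except with probability $n\beta e^{-\beta}$, all level-$\ell$ buckets of a copy have size at most $\beta b^\ell$. Its PSD contribution to $HK_\ell$ then has row sums at most $\beta^2b^\ell$.

Condition on the priorities. By Markov's inequality, whp the conditional failure probability is at most $e^{-L^3}$. The conditional means of the $K_\ell$ are PSD and sum to $K'$, and $\|K'\|\le\beta$. Theorem 8.1 shows that each $K_\ell$ is within $1/\beta$ of its conditional mean. This proves property 1 and gives $\|K_\ell\|\le2\beta$.

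**Finding columns of high degree.** Let $\deg(y)\le\beta H$ count the nonzeros in column $y$ of $\Psi_\ell$. Fix $1/2\le c\le\beta H$. To sample the columns with $\deg(y)\ge c$ at rate $p$, select every point with probability $p$. Evaluate each selected point in $\lceil\beta^2H/c\rceil$ random copies. Compute its full column only if one of them shows a level-$\ell$ bucket.

A selected point of degree at least $c$ is missed with probability at most $e^{-\beta}$. A selected point $y$ passes the screening with probability at most $2\beta^2\deg(y)/c$. For $p\le\beta^{O(1)}c/H$, the expected cost is therefore $\mathcal S$ units, and the expected number of computed columns is $\beta^{O(1)}\mathcal S/H$.

**Peeling.** For a set $Z$ of rows, let $\deg_Z(y)$ count its buckets containing $y$. Define the load of $z\in Z$ as $\sum_{y\in z}\deg_Z(y)$. The zero-one pattern of $\Psi_\ell$ has squared norm at most $2\beta^3H$. Thus the total load is
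$$\sum_y\deg_Z(y)^2\le2\beta^3H|Z|,$$
and at least half the rows have load at most $4\beta^3H$.

Estimate all loads as follows. For each power of two $c$, sample the points with $\deg(y)\in[c,2c)$ at rate $\min(1,c/H)$ and rescale. Every random term is at most $2H$. Remove the rows whose estimate is at most $\beta^4H/2$. Whp, this removes at least half of $Z$, and removes only rows of load at most $\beta^4H$. Start with all rows and repeat with fresh samples. After $O(L)$ rounds, none remain.

Label each nonzero $(z,y)$ by $\deg_Z(y)$, where $Z$ is the set at the start of the round that removed $z$. For each power of two $c\le2\beta H$, form a piece from the labels in $(c/2,c]$.

A row of this piece has at most $2\beta^4H/c$ nonzeros. A column has at most $c$, because the label of its earliest removed row counts all the others. Labels can be computed from the column and the stored removal times. Finally, every nonzero column has $\deg(y)>c/2$, so the preceding sampler gives property 4. ∎

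### 4.4 Sampling a Product of Pieces

**Lemma 4.5.** *Let $q\le L^{0.1}$ be even. Let $F=F_1\cdots F_q$, where the odd factors are pieces and the even factors are transposed pieces. Suppose that all levels are at most $\ell$, and that $F_1,F_q$ have level $\ell$.*

*In $\beta^{O(q)}\mathcal S$ units, we can whp construct a random product $\hat F$ of explicit sparse matrices. It satisfies $\mathbb E\hat F=F$, and $\|\hat F\|\le\beta^{4q}$ with probability at least $1-e^{-L^3}$.*

*Proof.* Let $f_j$ and $g_j$ be the given bounds on the number of nonzeros in a row and a column of $F_j$. Its entries are at most $\beta^3/\sqrt{f_jg_j}$. Define
$$\nu_0=1,\qquad \nu_j=\nu_{j-1}\frac{f_j}{g_j},\qquad \kappa_j=\frac{\nu_{j-1}}{g_j}=\frac{\nu_j}{f_j}.$$
Choose a *pivot* $\pi$ that minimizes $\kappa_j$. Use independent diagonal zero-one sampling matrices $S_j$ as follows.

- For $j<\pi$, replace $F_j$ by $f_jF_jS_j$, keeping columns at rate $1/f_j$.
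- For $j>\pi$, replace $F_j$ by $g_jS_jF_j$, keeping rows at rate $1/g_j$.
- Leave $F_\pi$ unchanged.

The resulting product $\hat F$ is unbiased.

*Norm.* Let $E_j$ be the zero-one pattern of $F_j$, and put
$$Y=(E_1S_1)\cdots(E_{\pi-1}S_{\pi-1})\,E_\pi\,(S_{\pi+1}E_{\pi+1})\cdots(S_qE_q).$$
Multiplying the scalar factors gives the entrywise bound
$$0\le\hat F\le\beta^{3q}\frac{\kappa_\pi}{\sqrt{\nu_0\nu_q}}\,Y.\tag{1}$$
By Chernoff bounds, every row of a factor left of the pivot has at most $\beta$ ones. The same holds for every column of a factor right of the pivot.

Fix a column of $Y$ and compute it from right to left. Let $v_j$ be the vector just before multiplication by $E_jS_j$. We claim that
$$\|v_j\|_\infty\le B_j,\qquad \|v_j\|_1\le B_j\nu_j/\kappa_\pi,\qquad\text{where }B_j=\beta^{q-1-j}.$$

For $j=\pi-1$, the vector multiplied by $E_\pi$ has $\ell_1$ norm at most $\beta^{q-\pi}$. The claim follows because $g_\pi=\nu_{\pi-1}/\kappa_\pi$.

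For the inductive step, $S_j$ is independent of $v_j$. The sum $\|S_jv_j\|_1$ has mean at most $B_j\kappa_j/\kappa_\pi$. Each term is at most $B_j\le B_j\kappa_j/\kappa_\pi$, by the choice of pivot. Except with probability $2^{-\beta}$, the sum is therefore at most $\beta B_j\kappa_j/\kappa_\pi$. Multiplication by $E_j$ increases it by a factor of at most $g_j$, and $g_j\kappa_j=\nu_{j-1}$. The $\ell_\infty$ bound follows from row sparsity. This proves the claim.

Thus all column sums of $Y$ are at most $\beta^q\nu_0/\kappa_\pi$. Symmetrically, all row sums are at most $\beta^q\nu_q/\kappa_\pi$. Hence $\|Y\|\le\beta^q\sqrt{\nu_0\nu_q}/\kappa_\pi$, and (1) gives the norm bound.

*Time.* For odd $j<\pi$, Lemma 4.4(4) produces $F_jS_j$ explicitly. For even $j\le\pi$, the rows of $F_j$ are points, and we compute only those reachable from the left end.

The first sample has expected size $\beta^{O(1)}\mathcal S/H_\ell$. Each later sampled factor multiplies the number of reachable indices by at most $\beta$. Each required point costs at most $H_\ell$ units. Treat the remaining factors symmetrically from the right end. ∎

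### 4.5 Neighborhood Sums

**Lemma 4.6.** *There are symmetric matrices $0\le G_\ell\le K_\ell$, entrywise, with $\rho(\sum G_\ell)\ge\rho(\tilde K)-\delta$. In $\mathcal S$ units we can prepare a random* sketch *$\hat G_\ell$ with the following properties.*

1. *Its nonzero columns lie in an explicit set of* landmarks, *of expected size $\beta^{O(1)}\mathcal S/H_\ell$.*
2. *Whp, every row has $\beta^{O(1)}$ nonzeros and can be computed in $H_\ell$ units.*
3. *For any fixed $f:V^2\to[0,2]$, whp, for all $x$,*
$$\sum_y\hat G_\ell(x,y)f(x,y)=(1\pm\beta^{-1/3})\sum_yG_\ell(x,y)f(x,y)\pm\beta^{-1/3}.$$

*Proof.* Expand $K_\ell$ into products $\Phi^T\Phi'$ of pieces with parameters $(r,c)$ and $(r',c')$. Such a product has row sums at most $2\beta^4c/c'$ and entries at most $2\beta^4/r'$.

Discard the product and its transpose if $c<\beta^{-6}c'$. Each discarded product contributes at most $2\beta^{-2}$ to the density of any set. The remaining products form $G_\ell$, whose row sums are at most $\beta^{11}$.

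In each remaining product, sample the columns of $\Phi'$ at rate $\min(1,\beta^6/r')$ and rescale. Every random term is at most $2\beta^{-2}$. Whp, every bucket contains at most $\beta^7$ sampled points, so a row can be computed in $H_\ell$ units.

Round the entries independently to adjacent multiples of $\beta^{-2}$, preserving their means. Chernoff bounds for the sampling and the rounding give property 3. Taking $f=1$ bounds the row sums, and hence the number of nonzeros. ∎

## 5 Linear Algebra Application: The Spectrum

**Theorem 5.1.** *Let $k$ have sparse features. With probability $0.99$, in time $d\,(n/\lambda_1)\exp(O(L^{0.999}))$, we can compute a step function satisfying, for all $i$,*
$$\lambda_i-O(\delta\lambda_1)\le\hat\lambda_i\le\lambda_{\lceil(1-\delta)i\rceil}+O(\delta\lambda_1).$$

We give the core routine. Lemma 4.4 implies $\|\tilde K-K_V\|=O(\delta\Lambda)$. Divide all $K_\ell$ by a uniformly random number in $[2\Lambda,3\Lambda]$, and rescale the $\Psi_\ell$ accordingly. Then $\|\tilde K\|\le1$. Almost surely, none of the positive thresholds below is an eigenvalue of a partial sum $K_{\le\ell}=K_1+\dots+K_\ell$.

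Let $n_\ell(t)$ count the eigenvalues of $K_{\le\ell}$ greater than $t$. Set $\eta=\delta^5/2$, and define
$$e_\ell(\theta)=n_\ell(\theta-\eta)-n_\ell(\theta+\eta).$$

**Lemma 5.2.** *For a threshold $\theta\in[\eta,1]$, we can whp compute $\hat n(\theta)$ in $\beta^{O(m^{15})}\mathcal S$ units such that*
$$\hat n(\theta)\le(1+\eta)\Big(n_m(\theta-\eta)+2\sum_{\ell<m}e_\ell(\theta)\Big)+\eta,\tag{2}$$
*and, for every $j\le m$,*
$$\hat n(\theta)\ge(1-2\eta)\Big(n_j(\theta+\eta)-2\sum_{\ell<j}e_\ell(\theta)\Big).\tag{3}$$

*Proof.* Write $\mathsf N(M,t)$ for the number of eigenvalues of $M$ greater than $t$. Fix $\ell$, and put
$$A=K_{\le\ell-1},\qquad M=\Psi_\ell(\theta I-A)^{-1}\Psi_\ell^T.$$

*The counting identity.* For $t>0$, count the negative eigenvalues of
$$\begin{pmatrix}\theta I-A&\Psi_\ell^T\\ \Psi_\ell&tI\end{pmatrix}$$
by eliminating each diagonal block in turn. Sylvester's law of inertia gives
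$$\mathsf N(M,t)=\mathsf N(A+K_\ell/t,\theta)-n_{\ell-1}(\theta).\tag{4}$$

*Replacing the inverse.* Let $D=\eta^{-3}$ and $P(x)=(1-(1-x^2)^D)/x$. On $[-1,1]$, we have $|P|\le D$. If also $|x|\ge\eta$, then $|P(x)-1/x|\le\eta/20$.

Therefore $M'=\Psi_\ell P(\theta I-A)\Psi_\ell^T$ has norm at most $D$. It differs from $M$ by a symmetric matrix of rank at most $e_{\ell-1}(\theta)$ plus one of norm at most $\eta/20$.

Expanding $M'$ gives $\beta^{O(D)}$ products of $O(D)$ pieces, with coefficients at most $8^D$ in absolute value. For each product, average $\beta^{O(D)}$ independent samples from Lemma 4.5. Add the averages and symmetrize. By Theorem 8.1, the result $\hat M$ whp satisfies $\|\hat M-M'\|\le\eta/20$. We can multiply it by a vector in $\beta^{O(D)}\mathcal S$ units.

Apply (4) with $t=1\pm\eta/5$, together with Weyl's inequality and interlacing. This gives
$$\mathsf N(\hat M,1+\eta/10)\ge n_\ell(\theta+\eta)-n_{\ell-1}(\theta)-e_{\ell-1}(\theta),$$
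$$\mathsf N(\hat M,1-\eta/10)\le n_\ell(\theta-\eta)-n_{\ell-1}(\theta)+e_{\ell-1}(\theta).$$

*Counting.* A rescaled binomial tail gives a polynomial $\chi:[-2D,2D]\to[0,1]$ of degree $O(L(D/\eta)^2)$. By Hoeffding's inequality, it can be made at most $n^{-10}$ below $1-\eta/10$ and at least $1-n^{-10}$ above $1+\eta/10$.

Let $\hat n_\ell$ be the average of $\|\chi(\hat M)v\|^2$ over $\lceil L^2/\eta^2\rceil$ standard Gaussian vectors $v$. Whp, this is within a factor $1\pm\eta$ of $\|\chi(\hat M)\|_F^2$. The dimension of $\hat M$ is at most $n^3$, so
$$(1-2\eta)\,\mathsf N(\hat M,1+\eta/10)\le\hat n_\ell\le(1+\eta)\,\mathsf N(\hat M,1-\eta/10)+n^{-5}.$$
Set $\hat n=\sum_\ell\hat n_\ell$. Summing the upper bounds over all levels gives (2). Summing the lower bounds over the first $j$ levels, and using $\hat n_\ell\ge0$ for the rest, gives (3). ∎

> **Algorithm 5.3 (Spectrum).**
>
> **Input:** The normalized decomposition of $K_V$.
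>
> **Operation:**
> 1. Divide $[0,1]$ into blocks $[a,a+\gamma]$, where $a$ is a multiple of $\gamma$.
> 2. In each block, compute $\hat n(\theta)$ at the $m^3$ thresholds $\theta=a+\eta,\ a+3\eta,\ \dots,\ a+\gamma-\eta$.
> 3. Assign each block the median of its values.
>
> **Output:** $\hat\lambda_i$ is the largest left endpoint of a block with median at least $(1-\delta/2)i$, or $0$ if there is none.

*Proof of Theorem 5.1.* Consider a block with $n_\ell(a)\le i$ for all $\ell<j$. Its windows $(\theta-\eta,\theta+\eta]$ are disjoint. The total of $\sum_{\ell<j}e_\ell(\theta)$ over its thresholds is therefore less than $mi$. Hence more than half of them satisfy
$$\sum_{\ell<j}e_\ell(\theta)\le2\delta^2i.\tag{5}$$

For the upper bound, suppose $a\ge\lambda_{\lceil(1-\delta)i\rceil}(\tilde K)$. Since the $K_\ell$ are PSD, $n_\ell(a)\le n_m(a)<(1-\delta)i$ for every $\ell$. By (2) and (5), the median is below $(1-\delta/2)i$. Thus $\hat\lambda_i\le\lambda_{\lceil(1-\delta)i\rceil}(\tilde K)$.

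For the lower bound, let $\mu_\ell=\lambda_i(K_{\le\ell})$. This sequence is nondecreasing and starts at $0$. If every increment is below $2\gamma$, then $\mu_m\le2\delta$ and there is nothing to prove.

Otherwise, let $j$ be the last index with $\mu_j-\mu_{j-1}\ge2\gamma$. Choose a block contained in $[\mu_j-2\gamma,\mu_j)$. On this block, $n_\ell(a)<i$ for $\ell<j$, while $n_j(\theta+\eta)\ge i$. By (3) and (5), its median is at least $(1-\delta/2)i$. Consequently,
$$\hat\lambda_i\ge\mu_j-2\gamma\ge\mu_m-2\delta.$$

Undo the normalization. The case $i=1$ is a core routine, so Lemma 4.3 transfers all the estimates to $K$. Each call costs $d\beta^{O(m^{15})}bN\le dN\exp(O(L^{0.999}))$. ∎

## 6 Graph Application: Arboricity

**Theorem 6.1.** *Let $k$ have sparse features. With probability $0.99$, in time $d\,(n/\rho(K))\exp(O(L^{0.999}))$, we can estimate $\rho(K)=1+2\alpha$ within a factor $1\pm O(\delta)$.*

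Again we give the core routine. By Definition 4.1 and Lemmas 4.4 and 4.6,
$$\Big|\rho\Big(\sum_\ell G_\ell\Big)-\rho(K_V)\Big|=O(\delta\Lambda).$$
Divide the $G_\ell$ by $2\Lambda$. Their sum then has density at most $1$ and operator norm $O(L)$.

Fix a level $\ell$ and a threshold $\theta\in[\gamma,1]$. Put $G=G_1+\dots+G_\ell$ and $G^-=G-G_\ell$. We construct a test that whp

- rejects if $\rho(G)\le\theta-\gamma$;
- accepts if $\rho(G)\ge\theta+2\gamma$ and $\rho(G^-)\le\theta$.

Every round below uses fresh sketches from Lemma 4.6. Thus, whp, every comparison of a neighborhood sum with a threshold is correct unless the two differ by at most $\xi=1/L$.

Set
$$w=4/\gamma,\qquad g=\lceil w\ln L\rceil,\qquad t=2g(g+1),\qquad T=2w(t+1).$$
Then $(1-\gamma/2)^g\le L^{-2}$ and $(1-\gamma/2)^t\le L^{-4(g+1)}$. Let
$$\sigma(s)=\min(2,\max(0,1+s/w)).$$
This function is nondecreasing and $1/w$-Lipschitz, and $\sigma(s)+\sigma(-s)=2$.

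> **Algorithm 6.2 (Density Test).**
>
> **Input:** A level $\ell$ and a threshold $\theta$.
>
> **Operation:** Start with $U=V$ and repeat $\lceil L\rceil$ times.
> 1. *Shrink.* Set $h=0$ on $U$. For $T$ synchronous rounds, increase $h(x)$ by one if $\sum_{y\in U}G_{xy}\sigma(h(y)-h(x))\ge\theta$. Let $U'=\{x\in U:h(x)\ge T/2\}$.
> 2. *Checkpoint.* Draw a sketch of $G_\ell$ and mark its landmarks that belong to $U'$.
> 3. *Regrow.* Using that sketch, set $Y_0=\{x\in V:G_\ell(x,U')\ge\gamma/10\}$. For $0\le i<g$, set $Y_{i+1}=Y_i\cup\{x\in V:G(x,Y_i)\ge\gamma/10\}$. Replace $U$ by $Y_g$.
>
> **Output:** Accept if the last checkpoint has a marked landmark.

The sets and heights are defined on all vertices, but only the checkpoint marks are computed in full.

For a densest set $S$ and a subset $P\subseteq S$, write
$$\partial(P)=G(S,S)-G(S\setminus P,S\setminus P).$$
If $S$ has density $\rho_*$, its optimality gives
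$$\partial(P)\ge\rho_*|P|.\tag{6}$$

**Lemma 6.3 (Shrinking).** *If $\rho(G)\le\theta-\gamma$, then $|U'|\le L^{-4(g+1)}|U|$. If $\rho_G(U)\ge\theta+\gamma$, then $\rho_G(U')\ge\rho_G(U)-L^{-2}$.*

*Proof.* Let $h$ denote the final heights. If $h(x)\ge1$, consider the last round in which $x$ rose. Since heights never decrease,
$$\sum_{y\in U}G_{xy}\sigma(h(y)-h(x)+1)\ge\theta-\xi.$$
Sum this over $U_i=\{h\ge i\}$, for $i\ge1$. Only vertices of $U_{i-w}$ contribute. Pairing $(x,y)$ with $(y,x)$ gives
$$(\theta-\xi)|U_i|\le(1+1/w)\,G(U_{i-w},U_{i-w}).$$
If $\rho(G)\le\theta-\gamma$, this implies $|U_i|\le(1-\gamma/2)|U_{i-w}|$. Iterating $t$ times proves the first claim.

For the second, let $S$ be densest in $U$. If $h(x)<T$, consider the last round in which $x$ did not rise. It rose in every later round, so each difference $h(y)-h(x)$ has since increased by at most one. Therefore
$$\sum_{y\in S}G_{xy}\sigma(h(y)-h(x)-1)\le\theta+\xi.$$
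Sum this over $P_i=\{x\in S:h(x)\le i\}$, for $i<T$.

Consider an edge with an endpoint in $P_{i-w}$. If its other endpoint is in $P_i$, its two orientations have total coefficient at least $2-2/w$. Otherwise, its outward orientation has coefficient $2$. A loop has coefficient $1-1/w$. Using (6), we get
$$(1-1/w)\,\partial(P_{i-w})\le(\theta+\xi)|P_i|\le\frac{\theta+\xi}{\theta+\gamma}\,\partial(P_i).$$
Since $\theta+\gamma\le1$, this gives $\partial(P_{i-w})\le(1-\gamma/2)\partial(P_i)$. Iterating $t$ times yields $\partial(S\setminus U')\le L^{-2}G(S,S)$. Hence $S\cap U'$ has the claimed density. ∎

**Lemma 6.4 (Regrowth).** *We have $|Y_g|\le L^{3(g+1)}|U'|$. If $\rho_G(U')\ge\theta+\gamma$ and $\rho(G^-)\le\theta$, then $\rho_G(Y_g)\ge\rho_G(U')-L^{-2}$.*

*Proof.* For any set $P$, we have $\|G\mathbf 1_P\|^2=O(L^2)|P|$. Thus at most $O(L^2/\gamma^2)|P|$ vertices satisfy $G(x,P)\ge\gamma/20$. Each of the $g+1$ steps therefore increases the size by a factor of at most $L^3$.

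Let $S$ be densest in $U'$, and put $P_i=S\setminus Y_i$. The weight $\partial(P_{i+1})$ is covered by three classes of edges.

- Edges of $G_\ell$ contribute at most $2(\gamma/10+\xi)|P_{i+1}|$, because $P_{i+1}$ avoids $Y_0$.
- Edges to $Y_i$ contribute at most the same amount, because $P_{i+1}$ avoids $Y_{i+1}$.
- Edges of $G^-$ inside $P_i$ contribute at most $\theta|P_i|$.

By (6),
$$\partial(P_{i+1})\le(\theta+\gamma/2)|P_i|\le(1-\gamma/2)\,\partial(P_i).$$
Hence $\partial(P_g)\le L^{-2}G(S,S)$, and $S\cap Y_g$ has the claimed density. ∎

*Proof of Theorem 6.1.* Suppose $\rho(G)\le\theta-\gamma$. Each phase reduces $|U|$ by a factor of at least $L$. The set is empty before the last phase, so the test rejects.

Suppose instead that $\rho(G)\ge\theta+2\gamma$ and $\rho(G^-)\le\theta$. Each phase loses at most $2L^{-2}$ in density. The total loss is below $\gamma$, so both lemmas apply throughout, and the final $Y_g$ is nonempty. This requires a marked landmark, since otherwise every sum in the regrowth is zero. Thus the test accepts.

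To decide whether a new landmark belongs to $U'$, unroll the current shrinking and the preceding regrowth. The recursion ends at the previous checkpoint's stored marks, or at $U=V$ in the first phase. It has depth $O(T)$ and branching $\beta^{O(1)}$. Sketch rows are generated on demand and cached, at a cost of at most $H_\ell$ units each.

There are $\beta^{O(1)}\mathcal S/H_\ell$ landmarks in expectation. A test therefore costs $\beta^{O(T)}\mathcal S$ units, where $T=O(m^6\ln^2L)$. This is at most $dN\exp(O(L^{0.999}))$ expected time.

Run the test for every level and every multiple $\theta$ of $\gamma$ in $(0,1]$. Return the largest accepted threshold, or $0$ if there is none. Put $\rho_\ell=\rho(G_1+\dots+G_\ell)$, with $\rho_0=0$. The answer is at most $\rho_m+\gamma$.

If every increment $\rho_\ell-\rho_{\ell-1}$ is below $3\gamma$, then $\rho_m\le3\delta$. Otherwise, take the last level $\ell$ with an increment of at least $3\gamma$. The grid point in $(\rho_\ell-3\gamma,\rho_\ell-2\gamma]$ is accepted at that level. In both cases the answer is at least $\rho_m-3\delta$.

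Undoing the normalization gives a core routine, and Lemma 4.3 completes the proof. ∎

## 7 Optimality

**Proposition 7.1.** *Let $Q$ be $\lambda_1$ or $\rho$. Suppose an algorithm estimates $Q(K)$ within a factor $3/2$, with probability $0.9$, on every dataset. Then on every dataset with $Q(K)\le n/4$, it reads more than $n/(40Q(K))$ points with probability at least $1/2$.*

*Proof.* Suppose this fails on $X$, and write $Q=Q(K)$. Replace $\lceil3Q\rceil\le4Q$ uniformly chosen points by copies of one point of $X$. The new matrix contains an all-ones block, so its parameter is at least $3Q$.

With probability at least $0.5-0.1-0.1$, the run on $X$ is short, is correct, and avoids the replaced positions. The same run on the modified dataset returns at most $3Q/2$, which is incorrect. This contradicts the success probability. ∎

The modification preserves any lower bound $\tau$ on the entries. For $1/n\le\tau\le1/16$, distribute the points evenly among $\lceil1/\tau\rceil$ sites with pairwise kernel value $\tau$. Such sites exist in dimension $\lceil1/\tau\rceil$ for all the named kernels. All row sums are at most $3\tau n$, so $\Omega(1/\tau)$ points must be read.

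## 8 Auxiliary Inequalities

**Theorem 8.1 (Matrix Bernstein [Tro12]).** *Let $Z_j$ be independent mean-zero $d_1\times d_2$ matrices with $\|Z_j\|\le B$. Suppose that $\|\sum\mathbb EZ_jZ_j^T\|$ and $\|\sum\mathbb EZ_j^TZ_j\|$ are at most $v$. Then*
$$\Pr\Big[\Big\|\sum_jZ_j\Big\|\ge s\Big]\le(d_1+d_2)\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).$$

In dimensions polynomial in $n$, the deviation is thus at most $L\sqrt v+L^2B$ whp. For a random PSD matrix $Y$ of norm at most $B$, we bound the variance using $\mathbb EY^2\preceq B\,\mathbb EY$.

In Lemmas 4.4 and 5.2, the norm bound may fail with probability $e^{-L^3}$, but the norm is always at most $e^{L^2}$. We apply the theorem after replacing exceptional samples by zero. Whp no sample changes, and the mean changes by at most $e^{L^2-L^3}$.
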